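\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rr}{\rho_{\mathrm{rand}}}

\begin{document}

\title{Private Bayesian Persuasion of Agents Who Arrive Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private Bayesian persuasion, with two states and two actions, when the agents arrive one at a time. The sender learns how hard an agent is to persuade only when he arrives, and she must signal to him at once. Her utility is a nonnegative, nondecreasing function of the number of adopters. For an audience known in advance, Babichenko and Barman compute an optimal policy in polynomial time. We determine exactly what fraction of its revenue can be guaranteed online.

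If the good state has prior probability $\gamma$, then the optimal competitive ratio over all such utilities is $1/(1+W(\frac{1-\gamma}{e\gamma}))$, where $W$ is the Lambert function. This is about $0.782$ for a uniform prior. For utilities that are constant beyond $k$ adopters we give the exact ratio for every $k$ and $\gamma$; it tends to $1/H_k$ as $\gamma\to0$, where $H_k$ is the harmonic number. The optimal policy needs no other information about the utility, and the worst case is a majority vote. These results follow from a necessary and sufficient condition for online guarantees on the probability of reaching each quota. For the goal of reaching $k$ adopters, a random arrival order and a known number of agents improve the small-prior ratio only to $(2+o(1))/\ln k$. Our policy also yields an optimal online algorithm for preemptive covering of identical machines.
\end{abstract}

\section{Introduction}

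A marketer rarely meets her whole audience at once. Consumers visit a platform one after another, a lobbyist calls on legislators in turn, and each conversation ends before the next begins. What matters in the end is often a head count: a product needs a critical mass, and a bill needs a majority.

The \emph{private Bayesian persuasion} model of Arieli and Babichenko~\cite{AB} describes such a sender when the audience is known in advance. The sender knows whether her product is good or bad, and she commits to a policy of private recommendations. When the product is good she recommends it to everyone. When it is bad she can still recommend it to agent $i$ with some probability $a_i$, called his \emph{persuasion level}. Her problem is how to correlate these false recommendations.

Babichenko and Barman~\cite{BB} identified this problem with evaluating the concave closure of the sender's utility, and they gave two algorithms. The first is a $(1-1/e-\varepsilon)$-approximation for monotone submodular utilities. The second is an exact algorithm for monotone \emph{anonymous} utilities, which depend only on the number of adopters. The first guarantee turns out to need no advance knowledge of the audience, because independent signals achieve it~\cite{DX}. The second algorithm sorts all the agents by persuasion level and solves a linear program in all of these levels. We ask: \emph{how much revenue can a sender with an anonymous utility secure if she must signal to each agent before she sees the later ones?}

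Some loss is unavoidable. Suppose that the sender needs two votes out of three, that the product is bad, and that the first two voters have level $1/2$. If the third has level $0$, she should mislead the first two together, and she wins with probability $1/2$. If the third has level $1$, she should mislead exactly one of the first two, and she wins surely. An online sender who misleads both with probability $p$ obtains at most the fractions $2p$ and $1-p$ of these two optima. So she cannot guarantee more than $2/3$ of the optimal probability of winning with a bad product.

\medskip\noindent
{\bf Our Results and Techniques:}
Let $\gamma$ be the prior probability that the product is good, and let $H_k=1+\frac12+\dots+\frac1k$. For nonnegative monotone anonymous utilities that are constant beyond $k$ adopters, we show that the optimal competitive ratio is
\begin{equation}\label{eq:rho}
\rho(k,\gamma):=\min_{1\le m\le \ell\le k}\ \frac{\gamma\ell+(1-\gamma)m}{\gamma\ell+(1-\gamma)m(1+H_\ell-H_m)},
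\end{equation}
where $m$ and $\ell$ are integers (Theorem~\ref{thm:ratio}). One polynomial-time policy attains this ratio for all these utilities simultaneously. No policy does better, even one designed for a majority vote among $2k-1$ voters. For the concave closure itself, which is the case $\gamma=0$, the ratio is $1/H_k$. For a fixed $\gamma>0$ it decreases with $k$ to the positive limit $1/(1+W(\frac{1-\gamma}{e\gamma}))$.

The formula comes from a more general statement (Theorem~\ref{thm:char}). Let $b_j$ be the largest probability with which an offline sender can obtain $j$ adopters of a bad product. Let $\varphi_1\ge\varphi_2\ge\cdots$ be continuous nondecreasing functions from $[0,1]$ to $[0,1]$. Then an online sender can reach every quota $j$ with probability at least $\varphi_j(b_j)$ if and only if
\[
\sum_{j\ge1}\varphi_j(\min\{1,M/j\})\le M\qquad\text{for every }M\ge0 .
\]
This is the constraint imposed by a long sequence of agents with tiny levels that sum to $M$. Thus these sequences are the only obstruction.

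The characterization has further consequences. For utilities with values in $[0,1]$, the optimal worst-case additive loss is $(1-\gamma)/e$. For any given $K$, an online sender can reach $\lfloor(1-1/e)K\rfloor$ adopters as often as an offline sender reaches $K$, and the constant $1-1/e$ is best possible. The ratio~\eqref{eq:rho} extends to monotone utilities that are anonymous within groups and supermodular across groups. We also observe that a monotone anonymous utility can be optimized online without loss exactly when it is convex or concave.

The difficulty in designing a policy is that an agent's persuasion level cannot be saved for later. One new agent of level $x$ can raise each of $b_1,\dots,b_k$ by $x$. A policy that keeps its probabilities at exactly $b_j/H_k$ would then have to mislead him with probability $kx/H_k$. Our policy therefore works ahead. It imagines that further agents with tiny levels, of total level $M$, are about to arrive. It moves toward the targets they would create, for the largest $M$ that the current agent can pay for. We show that this preparation suffices whatever the future turns out to be.

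Finally, we consider a sender who needs $k$ adopters, knows the number of agents, and meets them in uniformly random order (Theorem~\ref{thm:random}). Her optimal ratio for the concave closure is $(2+o(1))/\ln k$, so random order gains a factor of two asymptotically. For a fixed prior $\gamma>0$ it gains nothing as $k\to\infty$.

All our persuasion results concern two states of nature. We determine the worst-case ratio over anonymous utilities, and the ratio of each quota, convex and concave utility. The optimal ratio of an arbitrary given anonymous utility remains open.

\subsection{Additional Related Work}

Bayesian persuasion was introduced by Kamenica and Gentzkow~\cite{KG}. In the private model, \cite{AB} find optimal policies for supermodular, anonymous submodular and supermajority utilities. Their formula for the last case is the building block of the algorithm in~\cite{BB}, and it is our benchmark. The polynomial-time result of~\cite{BB} was extended to many states in~\cite{DX} and to a fixed number of actions in~\cite{CCG}. In these results the audience is known. Other online models of persuasion address different questions. In~\cite{CMCG} the whole game is repeated and the sender learns across rounds, and in~\cite{HHS} a single receiver chooses among options that arrive over time.

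The closest earlier work is in scheduling. Reaching a quota of $k$ corresponds to keeping $k$ identical machines busy with preemptable jobs, where probability plays the role of time. For that problem Jiang, Tan and He~\cite{JTH} showed that no online algorithm guarantees more than $1/H_k$ of the optimum, and they gave optimal algorithms for two machines. Our impossibility result at $\gamma=0$ is their bound in another language. We know of no earlier matching algorithm for general $k$; Corollary~\ref{cor:machines} provides one.

We borrow three ideas from scheduling. The wrap-around rule is McNaughton's~\cite{McN}. Updating a sorted load vector by interlacing steps is standard in online preemptive makespan minimization~\cite{CVW,EJS}. Our invariant is modeled on the demand condition for earliest-deadline-first scheduling~\cite{Horn}. Logarithmic ratios and the constant $1/e$ also arise when hedging against a single unknown parameter, as in one-way trading~\cite{EFKT} and in persuading one receiver with an unknown utility~\cite{BTXZ}.

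\section{Notations and Preliminaries}\label{sec:pre}

There are two states. The good state $\omega_1$ has prior probability $\gamma\in(0,1)$, and the bad state is $\omega_0$. Each agent either adopts the product or does not. By adopting, agent $i$ gains $g_i\ge0$ in state $\omega_1$ and loses $d_i>0$ in state $\omega_0$. He adopts when indifferent. His persuasion level is
\[
a_i:=\min\Big\{1,\ \frac{\gamma g_i}{(1-\gamma)d_i}\Big\}.
\]
At every prior, every level in $[0,1]$ can occur.

The sender receives $V(S)$ when $S$ is the set of adopters. Unless stated otherwise, $V(S)=f(|S|)$ for a nondecreasing function $f:\mathbb{Z}_{\ge0}\to\mathbb{R}_{\ge0}$, and we call $f$ an \emph{anonymous utility}. It \emph{saturates at $k$} if $f(j)=f(k)$ for all $j\ge k$. This is no restriction when at most $k$ agents can arrive. By convention every $f$ saturates at $\infty$. The \emph{quota-$k$ utility} equals $1$ when $|S|\ge k$ and $0$ otherwise.

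The sequence $a=(a_1,\dots,a_n)$ is fixed in advance, but the sender knows neither its entries nor its length. She commits to an \emph{online policy}: the private signal to agent $t$ depends only on the state, her private randomness and the prefix $a^t:=(a_1,\dots,a_t)$. Agent $t$ knows the policy and $a^t$. He sees only his own signal and plays a best reply.

The reduction of~\cite{AB} applies to online policies. Suppose that agent $t$ adopts with probability $p_0$ in state $\omega_0$ and $p_1$ in state $\omega_1$. Since he could always refuse, $(1-\gamma)p_0d_t\le\gamma p_1g_t$, and hence $p_0\le a_t$. Conversely, suppose that the sender recommends adoption surely in state $\omega_1$, and with probability at most $a_t$ in state $\omega_0$. Then the agent follows both recommendations.

Since $V$ is monotone, we may therefore identify an online policy with its behavior in the bad state. It is a randomized online rule that \emph{selects} agent $t$ with probability at most $a_t$, on every sequence. Let $S$ be the selected set and let $X:=|S|$. The policy's revenue and the optimal offline revenue are
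\begin{equation}\label{eq:rev}
\gamma V([n])+(1-\gamma)\E V(S)\qquad\text{and}\qquad \OPT(a):=\gamma V([n])+(1-\gamma)V^+(a).
\end{equation}
Here $V^+(a)$ is the \emph{concave closure}, that is, the maximum of $\E V(S)$ over all random sets with $\Pr[i\in S]\le a_i$ for every $i$. A policy is \emph{$\rho$-competitive} if its revenue is at least $\rho\cdot\OPT(a)$ for every $a$. We also allow $\gamma=0$ in~\eqref{eq:rev}. This is the problem of approximating the concave closure online, and it is the limiting case of a small prior.

We use two simple online rules. Both draw a single number $U$ uniformly from $(0,1]$.
\begin{itemize}
\item The \emph{nested rule} selects agent $i$ if $U\le a_i$.
\item The \emph{wrap-around rule at scale $\lambda\in(0,1]$} regards $(0,\lambda]$ as a circle. It lays half-open arcs of lengths $\min\{a_i,\lambda\}$ end to end around this circle, and selects agent $i$ if $U$ lies in his arc.
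\end{itemize}
Write $L_a(\lambda):=\sum_i\min\{a_i,\lambda\}$. When $U\le\lambda$, the wrap-around rule selects either $\lfloor L_a(\lambda)/\lambda\rfloor$ or $\lceil L_a(\lambda)/\lambda\rceil$ agents.

For an integer $j\ge1$ and a real number $M\ge0$, define
\begin{equation}\label{eq:bdef}
b_j(a,M):=\max\{\lambda\in[0,1]:\ L_a(\lambda)+M\ge j\lambda\},\qquad b_j(a):=b_j(a,0).
\end{equation}
The parameter $M$ stands for additional agents whose levels are infinitesimal and sum to $M$. Let $T_m$ be the sum of all but the $m$ largest levels, with $T_m=0$ for $m\ge n$. Then $L_a(\lambda)=\min_{m\ge0}(m\lambda+T_m)$. It follows that the inequality in~\eqref{eq:bdef} holds for every $\lambda\in[0,b_j(a,M)]$, and that
\begin{equation}\label{eq:bform}
b_j(a,M)=\min\Big\{1,\ \min_{0\le m<j}\frac{T_m+M}{j-m}\Big\}.
\end{equation}
In particular, $b_j(a,M)$ is continuous, nondecreasing and piecewise linear in $M$, and it equals $1$ for $M\ge j$. At $M=0$ the inner minimum is the quantity $\beta_j$ of~\cite{AB,BB}.

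\begin{lemma}[\cite{AB}]\label{lem:offline}
The concave closure of the quota-$j$ utility at $a$ is $b_j(a)$.
\end{lemma}
\begin{proof}
If a feasible random set has $\Pr[|S|\ge j]=\lambda$, then $j\lambda\le\sum_i\Pr[i\in S,\ |S|\ge j]\le L_a(\lambda)$. Hence $\lambda\le b_j(a)$. If $b_j(a)>0$, the wrap-around rule at scale $b_j(a)$ attains this bound.
\end{proof}

The next lemma bounds the effect of a new agent in two ways. He helps no more than infinitesimal agents of the same total level, and no more than lowering the quota by one.

\begin{lemma}\label{lem:step}
Let $a'$ be obtained from $a$ by appending an agent of level $x$. For every $M\ge0$:
\begin{enumerate}
\item[(i)] $b_j(a',M)\le b_j(a,M+x)$ for $j\ge1$;
\item[(ii)] $b_j(a',M)\le b_{j-1}(a,M)$ for $j\ge2$, with equality if $x=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference $L_{a'}(\lambda)-L_a(\lambda)=\min\{x,\lambda\}$ is at most $x$ and at most $\lambda$. It equals $\lambda$ when $x=1$. Now apply~\eqref{eq:bdef}.
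\end{proof}

\section{Anonymous Utilities}\label{sec:anon}

Recall $\rho(k,\gamma)$ from~\eqref{eq:rho}, and put $\rho(\infty,\gamma):=\inf_k\rho(k,\gamma)$. For $x>0$, let $W(x)$ be the positive solution of $we^w=x$. The following theorem answers the question of the introduction.

\begin{theorem}\label{thm:ratio}
Let $\gamma\in[0,1)$ and $k\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item[(a)] There is an online policy, depending only on $k$ and $\gamma$, that is $\rho(k,\gamma)$-competitive for every anonymous utility that saturates at $k$. For finite $k$ and rational data, it runs in time polynomial in $k$ and the input length.
\item[(b)] For finite $k$, no online policy has a larger ratio for the quota-$k$ utility, even if it knows that $n=2k-1$.
\item[(c)] We have $\rho(k,0)=1/H_k$ for finite $k$, and $\rho(\infty,\gamma)=1/\big(1+W(\frac{1-\gamma}{e\gamma})\big)$ for $\gamma>0$.
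\end{enumerate}
\end{theorem}

We derive it from the following characterization. The integer $s$ lets us compare the online sender with an offline sender who needs $s$ more adopters. Theorem~\ref{thm:ratio} uses only $s=0$.

\begin{theorem}\label{thm:char}
Let $s\ge0$ be an integer, and let $\varphi_1\ge\varphi_2\ge\cdots$ be continuous nondecreasing functions from $[0,1]$ to $[0,1]$. There is an online policy with
\begin{equation}\label{eq:guarantee}
\Pr[X\ge j]\ge\varphi_j(b_{j+s}(a))\qquad\text{for every sequence $a$ and every $j\ge1$}
\end{equation}
if and only if
\begin{equation}\label{eq:cond}
\sum_{j\ge1}\varphi_j\Big(\min\Big\{1,\frac{M}{j+s}\Big\}\Big)\le M\qquad\text{for every }M\ge0.
\end{equation}
In that case there is such a policy whose only randomness is one uniform $U\in(0,1]$, and for which $X\ge j$ whenever $U\le\varphi_j(b_{j+s}(a))$.
\end{theorem}

The assumption $\varphi_j\ge\varphi_{j+1}$ reflects the fact that an online guarantee for one quota carries over to all smaller quotas.

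\begin{lemma}\label{lem:inherit}
Suppose that an online policy satisfies $\Pr[X\ge k]\ge\varphi(b_{k+s}(a))$ for every $a$. Then it satisfies $\Pr[X\ge j]\ge\varphi(b_{j+s}(a))$ for every $a$ and every $1\le j\le k$.
\end{lemma}
\begin{proof}
Let $a'$ be $a$ followed by $k-j$ agents of level $1$. By Lemma~\ref{lem:step}(ii), $b_{k+s}(a')=b_{j+s}(a)$. To select $k$ agents of $a'$, the policy must select at least $j$ agents of $a$.
\end{proof}

Thus a guarantee $\varphi$ for the single quota $k$ is achievable exactly when~\eqref{eq:cond} holds with $\varphi_1=\dots=\varphi_k=\varphi$ and $\varphi_j=0$ for $j>k$. We first deduce Theorem~\ref{thm:ratio}, and we prove Theorem~\ref{thm:char} in Section~\ref{sec:char}.

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{sec:ratio}

Put $\theta:=\gamma/(1-\gamma)$. For integers $1\le m\le\ell$ we have
\begin{equation}\label{eq:harm}
\sum_{j=1}^{\ell}\min\{1,m/j\}=m(1+H_\ell-H_m).
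\end{equation}

\noindent\emph{Part (a).}
Let $\rho:=\rho(k,\gamma)\le1$, and write $x_+:=\max\{x,0\}$. Define
\begin{equation}\label{eq:phi}
\varphi(\lambda):=\big(\rho\lambda-(1-\rho)\theta\big)_+ .
\end{equation}
Take $s=0$, $\varphi_j=\varphi$ for $j\le k$, and $\varphi_j=0$ for $j>k$. The positive terms of the sum in~\eqref{eq:cond} form an initial segment. So it suffices to show, for every finite $\ell\le k$ and every $M\ge0$, that
\[
\rho\sum_{j=1}^{\ell}\min\{1,M/j\}-(1-\rho)\theta\ell-M\le0 .
\]
As a function of $M$, the left side is nonpositive at $0$, linear between consecutive integers, and decreasing for $M\ge\ell$. It is therefore enough to check the integers $M=m\in\{1,\dots,\ell\}$. By~\eqref{eq:harm}, the inequality then reads
\[
\rho\big(\theta\ell+m(1+H_\ell-H_m)\big)\le\theta\ell+m,
\]
which holds by~\eqref{eq:rho}.

Theorem~\ref{thm:char} now gives a policy such that, for every $j\le k$,
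\[
\gamma+(1-\gamma)\Pr[X\ge j]\ \ge\ \rho\big(\gamma+(1-\gamma)b_j(a)\big).
\]
Let $w_j:=f(j)-f(j-1)$. These numbers are nonnegative and vanish for $j>k$. The revenue of the policy is
\[
f(0)+\sum_{j=1}^n w_j\big(\gamma+(1-\gamma)\Pr[X\ge j]\big).
\]
The same expansion and Lemma~\ref{lem:offline} give $\OPT(a)\le f(0)+\sum_{j=1}^n w_j(\gamma+(1-\gamma)b_j(a))$. Comparing the two sums term by term proves the ratio. The running time is verified at the end of Section~\ref{sec:char}.

\medskip\noindent\emph{Part (b).}
Let $(m,\ell)$ attain the minimum in~\eqref{eq:rho}. For $j=1,\dots,\ell$, consider the sequence that consists of $k$ agents of level $m/k$, then $k-j$ agents of level $1$, and then $j-1$ agents of level $0$. It has length $2k-1$. For $\lambda=\min\{1,m/j\}$ we have $\lambda\ge m/k$, so $L_a(\lambda)=m+(k-j)\lambda\ge k\lambda$. Hence $b_k(a)\ge\min\{1,m/j\}$.

Let $Y$ be the number of agents selected among the first $k$. Its distribution does not depend on $j$, and $\E Y\le m$. A policy with ratio $\rho'$ must satisfy
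\[
\gamma+(1-\gamma)\Pr[Y\ge j]\ \ge\ \rho'\big(\gamma+(1-\gamma)\min\{1,m/j\}\big),\qquad j=1,\dots,\ell .
\]
Sum these inequalities and use $\sum_j\Pr[Y\ge j]\le m$ and~\eqref{eq:harm}. The result is $\rho'\le\rho(k,\gamma)$.

\medskip\noindent\emph{Part (c).}
At $\gamma=0$ the minimum in~\eqref{eq:rho} is attained at $m=1$ and $\ell=k$. Now let $\gamma>0$. We have $H_\ell-H_m\le\ln(\ell/m)$, and the difference tends to $0$ as $m\to\infty$. Therefore
\[
\frac1{\rho(\infty,\gamma)}-1=\sup_{1\le m\le\ell}\frac{H_\ell-H_m}{1+\theta\ell/m}=\sup_{x\ge1}\frac{\ln x}{1+\theta x}.
\]
Let $w:=W(1/(e\theta))$. The concave function $\ln x-w(1+\theta x)$ is maximized at $x=1/(w\theta)=e^{1+w}>1$, where it equals $0$. So the supremum is $w$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{sec:char}

\emph{Necessity.}
Fix $M$ and $\ell$, and let $a$ consist of $n\ge\max\{M,\ell+s\}$ agents of level $M/n$. For $j\le\ell$ and $\lambda=\min\{1,M/(j+s)\}$ we have $L_a(\lambda)=M\ge(j+s)\lambda$, and so $b_{j+s}(a)\ge\lambda$. By~\eqref{eq:guarantee}, the first $\ell$ terms in~\eqref{eq:cond} sum to at most $\E X\le M$. Now let $\ell\to\infty$.

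\medskip\noindent\emph{The state of the policy.}
For sufficiency, assume~\eqref{eq:cond}. The policy draws $U$ once. After $t$ arrivals it holds numbers
\[
1=y^t_0\ge y^t_1\ge y^t_2\ge\dots\ge0,\qquad y^t_j=0\ \text{ for } j>t,
\]
which depend on $a^t$ but not on $U$. It maintains the property that at least $j$ agents have been selected if and only if $U\le y^t_j$.

When agent $t$ arrives, the policy may move to any vector $y^t$ that satisfies
\begin{equation}\label{eq:move}
y^{t-1}_j\le y^t_j\le y^{t-1}_{j-1}\quad(j\ge1),\qquad\qquad\sum_{j\ge1}\big(y^t_j-y^{t-1}_j\big)\le a_t .
\end{equation}
To do so, it selects agent $t$ if $U$ lies in one of the intervals $(y^{t-1}_j,y^t_j]$. By the first condition, these intervals are disjoint, and on the $j$th of them the count rises from $j-1$ to $j$. So the stated property is preserved. By the second condition, agent $t$ is selected with probability at most $a_t$.

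\medskip\noindent\emph{The update rule.}
Define the \emph{targets}
\[
z^t_j(M):=\varphi_j\big(b_{j+s}(a^t,M)\big).
\]
They are continuous and nondecreasing in $M$. Lemma~\ref{lem:step} and the inequality $\varphi_j\le\varphi_{j-1}$ give
\begin{align}
z^t_j(M)&\le z^{t-1}_j(M+a_t) &&(j\ge1),\label{eq:z1}\\
z^t_j(M)&\le z^{t-1}_{j-1}(M) &&(j\ge2).\label{eq:z2}
\end{align}
When agent $t$ arrives, let $c_j(M)$ be the point of the interval $[y^{t-1}_j,y^{t-1}_{j-1}]$ closest to the target, and let $C(M)$ be the cost of moving to these points:
\[
c_j(M):=\min\big\{y^{t-1}_{j-1},\ \max\{y^{t-1}_j,\ z^t_j(M)\}\big\},\qquad C(M):=\sum_{j\ge1}\big(c_j(M)-y^{t-1}_j\big).
\]
Only the terms with $j\le t$ can be nonzero. Hence $C$ is continuous and nondecreasing, and every $c_j$ is constant for $M\ge t+s$. Write $c_j(\infty)$ for this constant. The policy sets
\begin{equation}\label{eq:update}
M^*:=\sup\{M\ge0:\ C(M)\le a_t\}\in[0,\infty],\qquad y^t_j:=c_j(M^*).
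\end{equation}
If $C(0)\le a_t$, this move is well defined and satisfies~\eqref{eq:move}.

The next lemma is the heart of the proof. It says that the policy is never more than $M$ short of the targets that infinitesimal agents of total level $M$ would create.

\begin{lemma}\label{lem:inv}
Every update is well defined, and for all $t\ge0$ and $M\ge0$,
\begin{equation}\label{eq:inv}
\sum_{j\ge1}\big(z^t_j(M)-y^t_j\big)_+\le M .
\end{equation}
\end{lemma}
\begin{proof}
For the empty sequence, $b_{j+s}(a^0,M)=\min\{1,M/(j+s)\}$. So the case $t=0$ is exactly~\eqref{eq:cond}. Assume the claim for $t-1$. By~\eqref{eq:z1}, for every $M\ge0$,
\begin{equation}\label{eq:before}
\sum_{j\ge1}\big(z^t_j(M)-y^{t-1}_j\big)_+\le\sum_{j\ge1}\big(z^{t-1}_j(M+a_t)-y^{t-1}_j\big)_+\le M+a_t .
\end{equation}
The leftmost sum is at least $C(M)$. Thus $C(0)\le a_t$, and the update is well defined. To prove~\eqref{eq:inv} we distinguish two cases.

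\smallskip\noindent\emph{Case 1: $M\le M^*$.}
Here $y^t_j\ge c_j(M)\ge\min\{y^{t-1}_{j-1},z^t_j(M)\}$, and so
\[
\big(z^t_j(M)-y^t_j\big)_+\le\big(z^t_j(M)-y^{t-1}_{j-1}\big)_+ .
\]
For $j=1$ the right side is $0$, because $y^{t-1}_0=1$. For $j\ge2$ it is at most $(z^{t-1}_{j-1}(M)-y^{t-1}_{j-1})_+$, by~\eqref{eq:z2}. These terms sum to at most $M$ by the induction hypothesis.

\smallskip\noindent\emph{Case 2: $M>M^*$.}
Now $M^*$ is finite, so $C(M^*)=a_t$ by continuity. Since the targets are nondecreasing in $M$, we have $y^{t-1}_j\le y^t_j\le\max\{y^{t-1}_j,z^t_j(M)\}$. Hence the whole increase in coordinate $j$ reduces the shortfall in that coordinate:
\[
\big(z^t_j(M)-y^t_j\big)_+=\big(z^t_j(M)-y^{t-1}_j\big)_+-\big(y^t_j-y^{t-1}_j\big).
\]
Summing over $j$ and using~\eqref{eq:before}, we obtain the bound $(M+a_t)-C(M^*)=M$.
\end{proof}

Taking $t=n$ and $M=0$ in~\eqref{eq:inv} gives $y^n_j\ge\varphi_j(b_{j+s}(a))$ for every $j$. Since $X\ge j$ exactly when $U\le y^n_j$, this proves Theorem~\ref{thm:char}. \qed

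\medskip\noindent\emph{Running time.}
Consider the function~\eqref{eq:phi} with finite $k$ and rational data. By~\eqref{eq:bform}, each $c_j$ is piecewise linear with $O(k)$ pieces, so $C$ has $O(k^2)$ pieces. Thus $M^*$ is found by sorting the breakpoints and solving at most one linear equation. The vector $y^t$ is then an affine function of $y^{t-1}$, with coefficients whose length is polynomial in $k$ and the input length. So the length of a common denominator grows by a polynomial additive term at each step. There is no need to draw $U$ explicitly: if $x$ agents have been selected, the policy selects the next one with probability $(y^t_{x+1}-y^{t-1}_{x+1})/(y^{t-1}_x-y^{t-1}_{x+1})$.

\subsection{Further Consequences}

Other choices of the functions $\varphi_j$ give exact answers for other measures of performance.

\begin{corollary}\label{cor:other}
\leavevmode
\begin{enumerate}
\item[(a)] Let $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. An online policy can guarantee $\Pr[X\ge j]\ge\alpha_jb_j(a)$ for all $j$ and $a$ if and only if $\sum_j\alpha_j/j\le1$.
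\item[(b)] Let $1\le k\le K$. The largest $\alpha$ for which an online policy can guarantee $\Pr[X\ge k]\ge\min\{1,\alpha\, b_K(a)\}$ is $1/(H_K-H_{K-k})$. In particular, the guarantee $\Pr[X\ge k]\ge b_K(a)$ is achievable if $k\le(1-1/e)K$, and it is not achievable if $k>(1-1/e)(K+1)$.
\item[(c)] Over anonymous utilities with values in $[0,1]$ that saturate at a finite $k$, the optimal worst-case additive loss of revenue is $(1-\gamma)r_k$, where
\[
r_k:=\max_{1\le m\le\ell\le k}\frac m\ell(H_\ell-H_m).
\]
Without saturation it is $(1-\gamma)/e$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) With $\varphi_j(\lambda)=\alpha_j\lambda$, the sum in~\eqref{eq:cond} is at most $M\sum_j\alpha_j/j$, with equality for $0<M\le1$.

(b) Use Lemma~\ref{lem:inherit} with $s=K-k$ and $\varphi(\lambda)=\min\{1,\alpha\lambda\}$. The sum in~\eqref{eq:cond} is at most $\alpha M(H_K-H_{K-k})$, with equality for small $M$. The last sentence follows from the bounds $H_K-H_{K-k}\ge\ln\frac{K+1}{K-k+1}$ and, for $k<K$, $H_K-H_{K-k}\le\ln\frac{K}{K-k}$.

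(c) For the quota-$k$ utility, a loss of at most $(1-\gamma)r$ is the guarantee $\varphi(\lambda)=(\lambda-r)_+$. By Lemma~\ref{lem:inherit} it then holds for all smaller quotas. It follows for every $f$ in the class, since $\sum_jw_j\le1$. As in Section~\ref{sec:ratio}, condition~\eqref{eq:cond} is equivalent to $m(1+H_\ell-H_m)-r\ell\le m$ for all $m\le\ell\le k$, that is, to $r\ge r_k$. Without saturation, take $\varphi_j=\varphi$ for all $j$, and note that $\sup_kr_k=\max_{0<x\le1}x\ln(1/x)=1/e$.
\end{proof}

Because the guarantee of Theorem~\ref{thm:char} holds pointwise in $U$, several copies of the policy can be coordinated. Suppose that each agent belongs to one of the disjoint groups $D_1,\dots,D_r$, and that his group is revealed when he arrives. Let
\[
V(S)=F(|S\cap D_1|,\dots,|S\cap D_r|),
\]
where $F$ is nonnegative, nondecreasing and supermodular: $F(x\vee x')+F(x\wedge x')\ge F(x)+F(x')$. Supermodularity places no restriction on the dependence on a single coordinate. An example is a sender who must meet a quota in every district.

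\begin{corollary}\label{cor:groups}
If such an $F$ saturates at $k\le\infty$ in each coordinate, then there is a $\rho(k,\gamma)$-competitive online policy, whatever the number of groups.
\end{corollary}
\begin{proof}
Let $\rho=\rho(k,\gamma)$, which we may assume is positive. Run the policy of Theorem~\ref{thm:ratio} in every group, with the same $U$. For $\lambda\in(0,1]$, let $x_d(\lambda)$ be the number of $j\le k$ with $b_j(a|_{D_d})\ge\lambda$. Among random vectors with given one-dimensional marginals, the expectation of a supermodular function is maximized by the comonotone one~\cite{Tchen}. Together with Lemma~\ref{lem:offline} and the monotonicity of $F$, this gives $V^+(a)\le\int_0^1F(x(\lambda))\,d\lambda$.

Let $\varphi$ be as in~\eqref{eq:phi}, and put $\lambda_0:=\min\{1,(1-\rho)\theta/\rho\}$. If $U=\varphi(\lambda)$ for some $\lambda\in(\lambda_0,1]$, then at least $x_d(\lambda)$ agents are selected in each group $d$. Since $F(x(\lambda))\le V([n])$, we obtain
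\[
\E V(S)\ge\rho\int_{\lambda_0}^1F(x(\lambda))\,d\lambda\ge\rho V^+(a)-(1-\rho)\theta V([n]).
\]
Substituting this in~\eqref{eq:rev} proves the claim.
\end{proof}

In \emph{online preemptive machine covering}, jobs of sizes $a_1,a_2,\dots\ge0$ arrive one by one. Each must be scheduled at once and in full on $k$ identical machines. A job may be split, but its pieces may not overlap in time. The objective is the largest $\lambda$ such that all machines are busy throughout $(0,\lambda]$.

\begin{corollary}\label{cor:machines}
For every $k$, a deterministic online algorithm that introduces no idle time obtains at least $1/H_k$ of the optimum. This matches the bound of~\cite{JTH}.
\end{corollary}
\begin{proof}
Remove the cap at $1$: let $\lambda$ range over $[0,\infty)$ in~\eqref{eq:bdef}, and put $y^t_0=\infty$. Keeping all machines busy until time $\lambda$ requires $L_a(\lambda)\ge k\lambda$, so the optimum is at most $b_k(a)$. Apply the rule~\eqref{eq:update} with $s=0$, $\varphi_j(\lambda)=\lambda/H_k$ for $j\le k$, and $\varphi_j=0$ for $j>k$. At $t=0$, inequality~\eqref{eq:inv} holds with equality. The inequalities of Lemma~\ref{lem:step} and the induction step of Lemma~\ref{lem:inv} are unchanged.

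Now $c_1(M)$ is unbounded, so $M^*$ is finite and $C(M^*)=a_t$. Run job $t$ on machine $j$ during $(y^{t-1}_j,y^t_j]$. These intervals are disjoint and have total length $a_t$. In the end all machines are busy until time $y^n_k\ge b_k(a)/H_k$.
\end{proof}

We close the section with the utilities for which online arrival costs nothing. The positive direction amounts to observing that the convex and concave cases solved in~\cite{AB} have online solutions.

\begin{proposition}\label{prop:noloss}
An anonymous utility $f$ admits a $1$-competitive online policy if and only if $f$ is convex or concave.
\end{proposition}
\begin{proof}
A convex $f$ is a constant plus a nonnegative combination of the functions $(x-m)_+$ with $m\ge0$. Every feasible random set satisfies $\E(|S|-m)_+\le T_m$, and the nested rule attains equality for all $m$. If $f$ is concave, use the wrap-around rule at scale $1$. It gives $X\in\{\lfloor T_0\rfloor,\lceil T_0\rceil\}$ and $\E X=T_0$. This is optimal by Jensen's inequality for the piecewise linear interpolation of $f$.

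For the converse, let two agents of level $1/2$ be followed by $\ell\ge0$ agents of level $1$. Let $p\in[0,1/2]$ be the probability that both of the first two are selected. At least one of them is selected with probability at most $1-p$. Hence
\[
\E f(X)\le f(\ell+1)+(w_{\ell+2}-w_{\ell+1})\,p,
\]
and an offline policy can attain this bound for any $p\in[0,1/2]$. If $f$ is neither convex nor concave, then optimality requires $p=1/2$ for one value of $\ell$ and $p=0$ for another. An online policy chooses $p$ before it learns $\ell$.
\end{proof}

\section{Random Arrival Order}\label{sec:random}

In the hard sequences of Section~\ref{sec:anon}, the agents who are easy to persuade come last. This section shows that the loss is largely independent of that ordering.

Suppose that an adversary chooses the levels, the number $n$ is announced, and the agents arrive in uniformly random order. Agents still know the levels of their predecessors, so the constraint on selection probabilities must hold for each order. Revenue is averaged over the order. Let $\rr(k,\gamma)$ be the supremum of the competitive ratios achievable for the quota-$k$ utility in this model.

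\begin{theorem}\label{thm:random}
As $k\to\infty$, we have $\rr(k,0)=(2+o(1))/\ln k$. For every fixed $\gamma\in(0,1)$, we have $\rr(k,\gamma)\to\rho(\infty,\gamma)$.
\end{theorem}

\noindent\emph{Proof outline.}
From an initial sample, the sender can estimate how much of the quota will be filled by agents with high levels, up to an error of about $\sqrt k$. She then has to hedge over only about $\sqrt k$ possible residual quotas, at a cost of $H_{\sqrt k}\approx\frac12\ln k$. Conversely, residual quotas well below $\sqrt k$ cannot be told apart until almost all the agents have left.

Lemmas~\ref{lem:ralg} and~\ref{lem:rhard} make these two statements precise. Together they give the first assertion of the theorem, because $\rho(J,0)=1/H_J$. The second assertion follows from Lemma~\ref{lem:rhard} and the inequality $\rr(k,\gamma)\ge\rho(k,\gamma)$.

\subsection{A Policy for Random Order}

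\begin{lemma}\label{lem:ralg}
$\rr(k,0)\ge(2-o(1))/\ln k$.
\end{lemma}
\begin{proof}
Let $k$ be large, and set
\[
\delta:=8/\ln k,\qquad\varepsilon:=\delta^2,\qquad\Delta:=\sqrt k\,\ln^2k,\qquad K:=\lceil2\Delta\rceil .
\]
For a set $R$ of agents, let $h_R(\lambda):=\sum_{i\in R}\min\{1,a_i/\lambda\}$, and let $h:=h_{[n]}$. These functions are continuous and nonincreasing. Let $\beta:=b_k(a)$, which we may assume is positive. Then $h(\beta)\ge k$, with equality if $\beta<1$.

\smallskip\noindent\emph{The policy.}
Draw $N$ from the binomial distribution $\mathrm{Bin}(n,\varepsilon)$, and call the set $Q$ of the first $N$ arrivals the \emph{sample}. Each agent belongs to $Q$ independently with probability $\varepsilon$. Apply the nested rule to the sample. Then put $\hat h:=h_Q/\varepsilon$, and let $\mu$ be the largest $\lambda\in(0,1]$ with $\hat h(\lambda)\ge k-\Delta/2$. If there is no such $\lambda$, select no further agents. Otherwise, treat the remaining agents according to one of two plans, chosen by an independent coin.
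\begin{itemize}
\item \emph{Plan A}, with probability $\delta$: use the wrap-around rule at scale $\mu/4$.
\item \emph{Plan B}, with probability $1-\delta$: call an agent \emph{high} if his level is at least $\mu/2$, and \emph{low} otherwise. Use the nested rule for high agents. For low agents use the policy of Theorem~\ref{thm:char} with $s=0$, $\varphi_j(\lambda)=\lambda/H_K$ for $j\le K$, and $\varphi_j=0$ for $j>K$.
\end{itemize}
All the rules share the same $U$. For each order, each value of $N$ and each plan, every agent is selected with probability at most his level.

\smallskip\noindent\emph{Good samples.}
Put $\beta':=(1-\delta)\beta$, and call an agent \emph{light} if his level is below $\beta'$. Call the sample \emph{good} if:
\begin{enumerate}
\item[(1)] $\mu$ exists and $\mu\ge\beta$;
\item[(2)] $h(\mu)\ge k-\Delta$;
\item[(3)] the sample contains at most a $\delta$ fraction of the total level of the light agents.
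\end{enumerate}
For a fixed $\lambda$, the variable $\hat h(\lambda)$ has mean $h(\lambda)$ and variance at most $h(\lambda)/\varepsilon$. Condition (1) fails only if $\hat h(\beta)<(1-\frac{\Delta}{2k})h(\beta)$. By Chebyshev's inequality this has probability at most $4k/(\varepsilon\Delta^2)=o(1)$.

Given (1), condition (2) is automatic if $h(1)\ge k-\Delta$. Otherwise, choose $\lambda_1\in(\beta,1)$ with $h(\lambda_1)=k-\Delta$. Except with probability $4k/(\varepsilon\Delta^2)$, we have $\hat h(\lambda_1)<k-\Delta/2$. This implies $\mu<\lambda_1$, and hence (2). By Markov's inequality, condition (3) fails with probability at most $\varepsilon/\delta=o(1)$. So the sample is good with probability $1-o(1)$.

Fix a good sample, and let $P$ consist of all agents except the light agents in the sample. By (3),
\begin{equation}\label{eq:kept}
h_P(\beta')\ \ge\ |\{i:a_i\ge\beta'\}|+\frac{1-\delta}{\beta'}\sum_{i\text{ light}}a_i\ \ge\ h(\beta)\ \ge\ k .
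\end{equation}
Under either plan, let $B$ be the set of agents in $P$ who are treated by the nested rule, and let $R$ be the set of agents treated by the other rule. We consider two cases.

\smallskip\noindent\emph{Case 1: $\beta>\mu/2$.}
Suppose that Plan A is chosen. No agent of $B$ is light, and $P$ is the disjoint union of $B$ and $R$. We have $\mu/4<\beta/2\le\beta'$, so~\eqref{eq:kept} gives $h_R(\mu/4)\ge k-|B|$. When $U\le\mu/4$, the policy therefore selects all of $B$ and at least $k-|B|$ agents of $R$. By (1), the quota is met with probability at least $\delta\mu/4\ge2\beta/\ln k$.

\smallskip\noindent\emph{Case 2: $\beta\le\mu/2$.}
Here $\beta<1$, so $h(\beta)=k$. Every high agent contributes $1$ to $h(\beta)$. Every low agent satisfies $a_i/\mu\le\frac12\min\{1,a_i/\beta\}$. Counting the agents both in and outside the sample, and using (2), we get
\[
k-|\{i:\ i\text{ is high}\}|=\sum_{i\text{ low}}\min\{1,a_i/\beta\}\le2\big(h(\beta)-h(\mu)\big)\le2\Delta .
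\]
Suppose that Plan B is chosen. Again no agent of $B$ is light, and $P$ is the disjoint union of $B$ and $R$. The set $B$ contains all high agents, so $j:=k-|B|\le K$. If $j\ge1$, then~\eqref{eq:kept} gives $h_R(\beta')\ge j$, that is, $b_j(a|_R)\ge\beta'$. Hence, when $U\le\beta'/H_K$, the policy selects all of $B$ and at least $j$ agents of $R$. The same is trivially true if $j\le0$. So the quota is met with probability at least $(1-\delta)^2\beta/H_K$.

Since $H_K=(\frac12+o(1))\ln k$, both cases give probability at least $(2-o(1))\beta/\ln k$.
\end{proof}

\subsection{Hardness under Random Order}

\begin{lemma}\label{lem:rhard}
Let $J:=\lfloor\sqrt k/\ln^4k\rfloor$. For all large $k$, uniformly in $\gamma\in[0,1)$,
\[
\rr(k,\gamma)\le\big(1+O(1/\ln k)\big)\,\rho(J,\gamma).
\]
\end{lemma}
\begin{proof}
Set $\delta:=1/\ln k$ and $\eta:=\delta^3$. Let $(m,\ell)$ attain the minimum that defines $\rho(J,\gamma)$, and take $n$ sufficiently large in terms of $k$. For $j=0,1,\dots,\ell$, the instance $I_j$ has $k-j$ agents of level $1$ and $n-k+j$ \emph{weak} agents of level $m/n$. The weak agents have total level at least $(1-\delta)m$. By~\eqref{eq:bdef},
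\begin{equation}\label{eq:Ij}
b_k(I_j)\ge(1-\delta)\min\{1,m/j\}\qquad(1\le j\le\ell).
\end{equation}

Call the first $\lceil(1-\eta)n\rceil$ arrivals \emph{early}, and let $\sigma$ be the sequence of their levels. We first show that $\sigma$ reveals little about $j$. Given the number of ones in $\sigma$, their positions are uniformly random, whatever $j$ is. As $n\to\infty$, the law of this number under $I_j$ tends to $\mathrm{Bin}(k-j,1-\eta)$.

The total variation distance between $\mathrm{Bin}(r,p)$ and $\mathrm{Bin}(r+1,p)$ is at most the distance between $\mathrm{Bin}(r,p)$ and its shift by one. By unimodality, the latter equals the largest point probability of $\mathrm{Bin}(r,p)$, which is $O(1/\sqrt{rp(1-p)})$. Hence, for large $n$, the laws of $\sigma$ under $I_j$ and $I_0$ are at distance $O(J/\sqrt{\eta k})=O(\delta^2)$.

Fix a policy. Let $Y$ be the number of early weak agents that it selects, and let $Z$ be the number of other weak agents that it selects. Then $\E[Y\mid\sigma]\le m$ and $\E Z\le\eta m$. For $j\ge1$, the function
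\[
q_j(\sigma):=\Pr[Y\ge(1-\delta)j\mid\sigma]
\]
does not depend on the instance, because the policy is online. It satisfies
\[
q_j(\sigma)\le\frac{m}{(1-\delta)j}\qquad\text{and}\qquad\sum_{j\ge1}q_j(\sigma)\le\frac{\E[Y\mid\sigma]}{1-\delta}\le\frac m{1-\delta}.
\]

Let $p_j$ be the probability that the policy meets the quota on $I_j$. This event requires $Y\ge(1-\delta)j$ or $Z\ge\delta j$. By Markov's inequality and the total variation bound,
\[
p_j\le\E_{I_j}[q_j(\sigma)]+\frac{\eta m}{\delta j}\le\E_{I_0}[q_j(\sigma)]+O(\delta^2)\,\frac mj .
\]
Summing over $j$ gives
\[
\sum_{j=1}^\ell p_j\le\frac m{1-\delta}+O(\delta^2H_\ell)\,m=(1+O(\delta))\,m .
\]
A policy with ratio $\rho'$ satisfies $\gamma+(1-\gamma)p_j\ge\rho'(\gamma+(1-\gamma)b_k(I_j))$ for $j=1,\dots,\ell$. Sum these inequalities and apply~\eqref{eq:Ij} and~\eqref{eq:harm}. We obtain
\[
(1+O(\delta))\big(\gamma\ell+(1-\gamma)m\big)\ \ge\ \rho'\,(1-\delta)\big(\gamma\ell+(1-\gamma)m(1+H_\ell-H_m)\big).
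\]
By the choice of $(m,\ell)$, this gives $\rho'\le(1+O(\delta))\rho(J,\gamma)$.
\end{proof}

\end{document}
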